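# Can Complete Cases Hurt? Non-Monotonicity of Available-Case Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Available-case analysis (AC, or pairwise deletion) is known to lose efficiency in some regressions when incomplete cases are added to a complete sample. We ask the reverse question: can it lose efficiency when complete cases are added to an incomplete sample? It can. With three predictors in the three-form design, extra complete cases from the same population can multiply the asymptotic variance of every linear combination of the coefficients by an arbitrarily large factor. We characterize the families of missing patterns for which no loss is ever possible. When predictors are missing independently, no loss is possible if a case has at most two missing values on average, and the constant two is sharp. Finally, for normal data whose correlation matrix has condition number at most $\gamma$, we show that the worst-case variance ratio is exactly $(\gamma+\gamma^{-1})^2/4$.

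*Keywords:* asymptotic variance; Kantorovich inequality; pairwise deletion; planned missingness; self-efficiency.

## 1. INTRODUCTION

Two deletion methods are widely used for linear regression with missing predictors. Complete-case analysis (CC) applies least squares to the fully observed cases. Available-case analysis (AC) estimates each covariance from all cases in which its two variables are observed, and then solves the normal equations. Variants of AC are also used for block-missing data (Yu et al. 2020).

The comparison of the two methods has a long history. Glasser (1964) and Kim and Curry (1977) found settings that favor AC, while Haitovsky (1968) mostly favored CC. Van Praag et al. (1985) obtained the limiting distribution of the AC estimator, and Gu and Matloff (2015) reported large gains from it on real data. Xu, Chen and Li (2020) explained much of the disagreement. For two monotone missing patterns, they showed how the ranking depends on the covariances and the true coefficients.

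Since AC reduces to CC on a complete sample, these comparisons all ask whether *incomplete* cases help the AC estimator. We have not found the corresponding question about *complete* cases in the literature. It arises whenever an investigator recruits some fully measured subjects to strengthen an incomplete study.

The closest idea is Meng's (1994) self-efficiency. Meng and Xie (2014) showed that estimators lacking this property can deteriorate with more data. An example is least squares when the added observations are noisier than the earlier ones. In our setting the added cases have the same distribution as the old ones, and nothing in them is missing. We show that they can still do unlimited harm, and we determine which missing patterns allow harm and how large it can be.

Section 2 gives the notation and the known results we use. Section 3 states the main results, Section 4 evaluates an example, and Section 5 discusses consequences and limitations. Proofs are in the appendices.

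## 2. BACKGROUND

### 2.1. Model and Designs

A *model* consists of predictors $X\in\mathbb R^p$ with non-singular covariance matrix $\Sigma_x$ and a response
$$Y=X^T\beta+\varepsilon .$$
The error $\varepsilon$ is independent of $X$, with mean $0$ and variance $\sigma^2>0$. We assume that $Z=(X^T,Y)^T$ has finite fourth moments, and we take $\operatorname{E}X=0$ without loss of generality. The model is *normal* if $Z$ is multivariate normal.

The response is always observed, and predictors are missing completely at random. The *pattern* of a case is its set $r\subseteq\{1,\dots,p\}$ of observed predictors. A *design* $\nu$ assigns a weight $\nu_r\ge0$ to each pattern. The sample has $\lfloor L\nu_r\rfloor$ independent cases of pattern $r$, and $L\to\infty$. For a set $a$ of predictors, put
$$n_a=\sum_{r\supseteq a}\nu_r .$$
From now on $a$ and $b$ range over the sets of one or two predictors, and we assume that every $n_a$ is positive.

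The AC estimator is $\hat\beta=S_x^{-1}S_{xy}$. Each entry of $S_x$ and $S_{xy}$ is the sample covariance over the cases in which both of its variables are observed.

### 2.2. Known Results

Given $\ell\in\mathbb R^p$, let $v=\Sigma_x^{-1}\ell$ and define
$$C_j=v_jX_j(Y-\beta_jX_j),\qquad C_{jk}=-(v_j\beta_k+v_k\beta_j)X_jX_k\quad(j\ne k).$$

**Proposition 2.1 (Van Praag et al. 1985):** $\sqrt L(\hat\beta-\beta)$ converges in distribution to $N(0,V_\nu)$, where
$$\ell^TV_\nu\ell=\sum_r\nu_r\operatorname{Var}\Big(\sum_{a\subseteq r}\frac{C_a}{n_a}\Big)=\sum_{a,b}\frac{n_{a\cup b}}{n_an_b}\operatorname{Cov}(C_a,C_b).\tag{1}$$

To obtain this form, write $\hat\beta-\beta=S_x^{-1}(S_{xy}-S_x\beta)$. Up to $O_P(1/L)$, the quantity $v^T(S_{xy}-S_x\beta)$ is the sum over $a$ of the mean of $C_a$ among the cases that observe $a$. The central limit theorem then gives (1).

The unit $L$ stays fixed when we compare designs. A larger $V_\nu$ therefore means wider confidence intervals, even if $\nu$ contains more cases.

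**Proposition 2.2 (Kantorovich; see Horn and Johnson 2013, Section 7.4):** If a positive definite matrix $T$ has condition number at most $K$, then for every $x$,
$$(x^TTx)(x^TT^{-1}x)\le\frac{(K+1)^2}{4K}(x^Tx)^2 .$$

## 3. EFFECT OF ADDING COMPLETE CASES

Let $V(t)$ be the asymptotic covariance matrix after a weight $t\ge0$ of complete cases is added to the design. We call the design *safe* if, in every model, $\ell^TV(t)\ell$ is non-increasing in $t$ for every $\ell$.

Adding complete cases raises every count in (1) by $t$. Differentiation gives
$$-\ell^TV'(0)\ell=\sum_{a,b}\frac{A_{ab}}{n_an_b}\operatorname{Cov}(C_a,C_b),\qquad A_{ab}=n_{a\cup b}\Big(\frac1{n_a}+\frac1{n_b}\Big)-1.\tag{2}$$
The matrix $A$ depends only on the design, so the following condition can be checked before any model is fitted.

**Proposition 3.1:** (Proof in Appendix A.) If $A$ is positive semidefinite, then the design is safe.

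### 3.1. The Three-Form Design

Let $p=3$ and give weight $1$ to each of the patterns $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. This is the three-form design of survey research (Graham et al. 2006), with the response as the common item. Consider the normal model with $\beta=(1,1,1)^T$, unit predictor variances and common correlation $\rho$.

By symmetry, $V(t)$ has one eigenvalue along $(1,1,1)^T$ and another on the orthogonal complement. Write them as $\psi_+(t)/(1+2\rho)^2$ and $\psi_-(t)/(1-\rho)^2$. With $u=2+t$, $w=1+t$ and $\delta=1-\rho$, Appendix B shows that
$$\begin{aligned}
\psi_+(t)&=\sigma^2\frac{u+2\rho w}{u^2}+\frac{6\delta+(8+4\rho+12\rho^2)t+(2+2\rho+4\rho^2)t^2}{u^2w^2},\\
\psi_-(t)&=\sigma^2\frac{u-\rho w}{u^2}+\frac{\delta(3+5t+t^2)+(1+\rho^2)t^2}{u^2w^2}.
\end{aligned}\tag{3}$$

**Proposition 3.2:** (Proof in Appendix B.) Consider the three-form design, and let $K>0$ be arbitrary.

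1. For every $t>0$, there are $\rho<1$ and $\sigma>0$ such that $\ell^TV(t)\ell\ge K\,\ell^TV(0)\ell$ for all $\ell$ simultaneously.
2. For every $t>t_0\ge0$, there is a normal model in which $V_{11}(t)\ge K\,V_{11}(t_0)$.

The first part says that every coefficient and every contrast can deteriorate at once. The second says that no initial share of complete cases, however large, rules out an unlimited loss.

The mechanism is visible in the limit $X_1=X_2=X_3=G$ and $Y=3G$. Let $g_{jk}$ be the mean of $G^2$ on form $\{j,k\}$. Ignoring centering, the error in the first normal equation is
$$2\cdot\frac{g_{12}+g_{13}}2-g_{12}-g_{13}=0 .$$
If we add complete cases whose mean of $G^2$ is $g$, the error becomes
$$2\cdot\frac{g_{12}+g_{13}+tg}{2+t}-\frac{g_{12}+tg}{1+t}-\frac{g_{13}+tg}{1+t}.$$
Each covariance is now estimated more accurately, but the errors no longer cancel. Tarpey et al. (2014) stressed the role of such cancellation in least squares, and Xu et al. (2020) suggested it as the reason why AC can lose to CC.

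### 3.2. Missing Patterns That Are Always Safe

Often the possible patterns are known in advance while their frequencies are not. Let $\mathcal P$ be a family of patterns in which every pair of predictors is observed together at least once. Put $\mathcal P_j=\{r\in\mathcal P:j\in r\}$.

The family is *monotone* if the sets $\mathcal P_j$ form a chain under inclusion. We call it *forked* if two of the sets are not nested, and all sets different from these two form a chain (possibly empty) inside their intersection. A forked family is thus monotone except that its two most frequently observed blocks of predictors can be missing separately.

**Proposition 3.3:** (Proof in Appendix C.) Every design with support $\mathcal P$ is safe if and only if $\mathcal P$ is monotone or forked. For any other family, some design with support $\mathcal P$ is harmed by complete cases in a normal model with $\beta=0$.

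In particular, every design with $p\le2$ is safe, so three predictors are needed in Proposition 3.2. The two patterns analyzed by Xu et al. (2020) are monotone, and their simulations have two predictors. The effect therefore could not occur in their examples.

### 3.3. Independent Missingness

Suppose that each predictor is observed independently, with probability $q_j>0$ for $X_j$. The design is
$$\nu_r=\prod_{j\in r}q_j\prod_{j\notin r}(1-q_j).$$
Let $\mu=\sum_j(1-q_j)$ be the mean number of missing values per case.

**Proposition 3.4:** (Proof in Appendix D.)

1. If $\mu\le2$, the design is safe.
2. If $\mu>2$ and $X_1$ is always observed, then $V_{11}'(0)>0$ in some normal model with $\beta=0$.
3. If all $q_j$ are equal and $\mu>2+2/(p-1)^2$, the design is not safe.

The first two parts give an exact threshold for a fully recorded exposure with incomplete covariates. Complete cases are guaranteed not to hurt the estimated exposure effect if and only if $\mu\le2$.

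The first and third parts settle the scheme of Kim and Curry (1977), in which $10\%$ of each predictor is deleted at random. It is safe if and only if $p\le20$.

### 3.4. The Largest Possible Loss

The unlimited losses in Proposition 3.2 use nearly singular covariance matrices. The next result gives the exact trade-off between collinearity and loss.

**Proposition 3.5:** (Proof in Appendix E.) Fix $\gamma\ge1$, and consider normal models in which the correlation matrix of $Z$ has condition number at most $\gamma$. Then
$$\sup\frac{\ell^TV(t)\ell}{\ell^TV(0)\ell}=\Big(\frac{\gamma+\gamma^{-1}}2\Big)^2,$$
where the supremum is over all such models, all $p$, all designs, all $t>0$ and all $\ell\ne0$. The supremum is unchanged if the added cases may have arbitrary patterns.

In the worst case, complete cases are therefore as harmful as any other additional cases. Moreover, harm is possible for every $\gamma>1$.

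The upper bound follows from a projection argument and Proposition 2.2. This inequality is classical in the study of least-squares efficiency (see Bloomfield and Watson 1975). The main work is to approach the bound with an actual missing-data design, which we construct from $2\times2$ matrices over a finite field.

### 3.5. Summary

Table 1 collects the results.

**Table 1:** Can added complete cases increase the AC variance?

| Setting | Answer |
|---|---|
| Monotone or forked family, including $p\le2$ | Never |
| Any other family | Yes, for some pattern frequencies |
| Three-form design, with any share of complete cases | Yes, by an unlimited factor |
| Independent missingness, $\mu\le2$ | Never |
| Independent missingness, one complete predictor, $\mu>2$ | Yes |
| Normal data, condition number at most $\gamma$ | Worst-case ratio $(\gamma+\gamma^{-1})^2/4$ |

## 4. NUMERICAL STUDY

Table 2 evaluates (3) for the model of Section 3.1. The original sample has weight $3$, so the four columns correspond to $t=0.3$, $0.75$, $1.5$ and $3$. The entries come from the formulas and involve no simulation.

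**Table 2:** Ratio of the new to the old asymptotic variance, by percentage of complete cases added to the sample. Losses are in bold.

| $\rho$ | $\sigma$ | Target | +10% | +25% | +50% | +100% |
|---|---|---|---|---|---|---|
| 0.80 | 1 | $\beta_1+\beta_2+\beta_3$ | **1.38** | **1.29** | 0.98 | 0.62 |
| | | $\beta_1-\beta_2$ | 0.79 | 0.63 | 0.45 | 0.27 |
| 0.95 | 0.5 | $\beta_1+\beta_2+\beta_3$ | **3.43** | **3.54** | **2.62** | **1.46** |
| | | $\beta_1-\beta_2$ | 0.92 | 0.95 | 0.85 | 0.56 |
| 0.99 | 0.1 | $\beta_1+\beta_2+\beta_3$ | **35.7** | **38.9** | **28.2** | **14.5** |
| | | $\beta_1-\beta_2$ | **2.69** | **5.25** | **6.05** | **4.55** |

At correlation $0.8$, recruiting $10\%$ more subjects, all fully measured, raises the variance of the estimated total effect by $38\%$. In the second setting, even doubling the sample leaves this estimate worse than before. In the third, every linear combination is worse in every column.

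## 5. DISCUSSION

A common objection to AC is that $S_x$ need not be positive definite. Repairing that defect does not remove the effect found here. When $\beta=0$, Slutsky's theorem shows that replacing $S_x$ by any consistent estimator of $\Sigma_x$ leaves the limiting distribution unchanged. The counterexamples in Proposition 3.3 and in part 2 of Proposition 3.4 therefore survive every such replacement.

The effect can be removed without discarding the incomplete cases. Let $n=\sum_r\nu_r$, and suppose that the complete cases have weight $m>0$. For each covariance with count $n_a$, average its AC and CC estimates with weights $n_a/n$ and $1-n_a/n$. Put
$$C=\sum_aC_a,\qquad D_r=\sum_{a\not\subseteq r}C_a,\qquad D=\sum_r\nu_rD_r .$$
The inner sum in (1) becomes $(C-D_r)/n$ for an incomplete pattern and $(C+D/m)/n$ for the complete pattern. The cross terms cancel, and the asymptotic variance is
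$$\frac{\operatorname{Var}C}n+\frac1{n^2}\Big(\sum_r\nu_r\operatorname{Var}D_r+\frac{\operatorname{Var}D}m\Big).$$
This decreases whenever complete cases are added. It can be large when $m$ is small, so we do not claim that this estimator dominates AC.

Our results concern asymptotic variances with a fully observed response, and Proposition 3.5 also assumes normality. The extremal designs in that proposition have many predictors, and we have not determined the worst case for a fixed $p\ge3$. It would also be useful to have a necessary and sufficient version of Proposition 3.1 for a single design with given frequencies.

## SUPPLEMENTARY MATERIALS

### Appendix A

**Proof of Proposition 3.1.** Let $A(t)$ be the matrix $A$ of the enlarged design. Expansion gives
$$(n_a+t)(n_b+t)A_{ab}(t)=n_an_bA_{ab}+2t\,n_{a\cup b}+t^2 .$$
The matrix $[n_{a\cup b}]$ is the Gram matrix of the functions $r\mapsto\mathbf 1\{a\subseteq r\}$ under the weights $\nu_r$. All three terms on the right therefore define positive semidefinite matrices, and $A(t)$ is positive semidefinite for every $t\ge0$. By (2), applied to the enlarged design, $-\ell^TV'(t)\ell$ is the trace of a product of two positive semidefinite matrices. It is therefore non-negative. ∎

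**Collinear limits.** We record three facts used in the counterexamples. For real numbers $c_a$, put
$$Q(c)=\sum_{a,b}\frac{A_{ab}}{n_an_b}c_ac_b .$$
Let $J$ be the matrix of ones. Fix $v$ and set $\ell=\Sigma_xv$. In a normal model, $\operatorname{Cov}(C_a,C_b)$ is a polynomial in $\Sigma_x$, $\beta$ and $\sigma^2$. The right sides of (1) and (2) thus extend continuously to $\sigma=0$ and to $\Sigma_x=J$, where all predictors equal one standard normal variable $G$.

**(A1)** If $\beta=0$, $\sigma=1$ and $\Sigma_x\to J$, then $-\ell^TV'(0)\ell\to Q(c)$, with $c_j=v_j$ and $c_{jk}=0$. Indeed, $C_a=c_aG\varepsilon$ in the limit.

**(A2)** If $v=\beta=(1,\dots,1)^T$, $\sigma\to0$ and $\Sigma_x\to J$, then $-\ell^TV'(0)\ell\to2Q(c)$, with $c_j=p-1$ and $c_{jk}=-2$. Indeed, $C_a=c_aG^2$ in the limit.

**(A3)** If $v_1\ne0$ and $\sum_jv_j=0$, then $\Sigma_x$ can tend to $J$ with $\ell$ always a non-zero multiple of $(1,0,\dots,0)^T$. To see this, take independent standard normal variables $G,U_1,\dots,U_p$ and put
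$$X_k=G+\eta U_k\quad(k\ge2),\qquad X_1=-\sum_{k\ge2}\frac{v_k}{v_1}X_k+\eta U_1 .$$
Then $\Sigma_x$ is non-singular for $\eta>0$ and tends to $J$ as $\eta\to0$. Since $v^TX=v_1\eta U_1$, we have $\Sigma_xv=(v_1\eta^2,0,\dots,0)^T$.

### Appendix B

**Derivation of (3).** Here $n_j=u$ and $n_{jk}=w$. The quantities $\psi_+$ and $\psi_-$ equal (1) divided by $v^Tv$, for $v=(1,1,1)^T$ and $v=(1,-1,0)^T$ respectively.

The terms $v_jX_j\varepsilon$ are uncorrelated with all products of predictors. They contribute
$$\frac{\sigma^2}{u^2}\Big(u\sum_jv_j^2+\rho w\sum_{j\ne k}v_jv_k\Big)$$
to (1), which gives the first term in each line of (3).

The table lists the remaining part of $uw\sum_{a\subseteq r}C_a/n_a$. Its variances follow from the identity
$$\operatorname{Cov}(U_1U_2,U_3U_4)=\operatorname{E}(U_1U_3)\operatorname{E}(U_2U_4)+\operatorname{E}(U_1U_4)\operatorname{E}(U_2U_3)$$
for centered jointly normal variables. Patterns with the same variance by symmetry are combined.

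| $v^T$ | Pattern | Total weight | Remaining part | Variance |
|---|---|---|---|---|
| $(1,1,1)$ | $\{1,2\}$ | $3$ | $wX_3(X_1+X_2)-2X_1X_2$ | $w^2(2+2\rho+4\rho^2)-8w\rho(1+\rho)+4(1+\rho^2)$ |
| | complete | $t$ | $-2(X_1X_2+X_1X_3+X_2X_3)$ | $12(1+2\rho+3\rho^2)$ |
| $(1,-1,0)$ | $\{1,2\}$ | $1$ | $wX_3(X_1-X_2)$ | $2\delta w^2$ |
| | $\{1,3\}$ | $2$ | $X_1(wX_2-X_3)$ | $2\delta w+(1+\rho^2)t^2$ |
| | complete | $t$ | $-X_3(X_1-X_2)$ | $2\delta$ |

Summing the weighted variances and dividing by $u^2w^2\,v^Tv$ gives (3).

**Proof of Proposition 3.2.** For part 1, let $\rho\to1$ and $\sigma\to0$. Then $\psi_\pm(0)\to0$, whereas
$$\psi_+(t)\to\frac{24t+8t^2}{u^2w^2}>0,\qquad\psi_-(t)\to\frac{2t^2}{u^2w^2}>0 .$$
The matrices $V(0)$ and $V(t)$ have a common orthonormal eigenbasis, and both eigenvalue ratios tend to infinity. This proves part 1.

For part 2, take $v=(1,-1,0)^T$ and $\beta=(1,1,1+t_0)^T$. Let $\sigma\to0$, and let $\Sigma_x\to J$ as in (A3). In the limit,
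$$C_1=-C_2=(2+t_0)G^2,\qquad C_{23}=-C_{13}=(1+t_0)G^2,\qquad C_3=C_{12}=0 .$$
The inner sum in (1) vanishes on $\{1,2\}$ and on the complete pattern. On the other two patterns it equals
$$\pm\Big(\frac{2+t_0}{2+t}-\frac{1+t_0}{1+t}\Big)G^2=\pm\frac{t-t_0}{uw}G^2 .$$
Hence (1) tends to $4(t-t_0)^2/(uw)^2$, which is zero only at $t=t_0$. By (A3), the ratio of the values of (1) at $t$ and $t_0$ is $V_{11}(t)/V_{11}(t_0)$. This ratio therefore tends to infinity. ∎

### Appendix C

**Proof of sufficiency (Proposition 3.3).** By Proposition 3.1, it is enough to exhibit $A$ as a covariance matrix. Put $\mathcal P_a=\bigcap_{j\in a}\mathcal P_j$. The entry $A_{ab}$ depends on $a$ and $b$ only through $\mathcal P_a$ and $\mathcal P_b$, so we assign one random variable to each distinct set. If $\mathcal P_b\subseteq\mathcal P_a$, then $A_{ab}=n_b/n_a$.

Let $B$ be a standard Brownian motion. For sets in a chain, the variables $T_a=B(n_a^2)/n_a$ have exactly these covariances. This settles the monotone case.

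In the forked case, let $\mathcal P_1$ and $\mathcal P_2$ be the two non-nested sets. All other $\mathcal P_a$ form a chain with largest member $\mathcal P_{12}$, and we define $T_a$ on this chain as before. Put $x=n_{12}/n_1$ and $y=n_{12}/n_2$, and set
$$T_1=xT_{12}+\xi_1,\qquad T_2=yT_{12}+\xi_2 .$$
Here $(\xi_1,\xi_2)$ is independent of $B$, with variances $1-x^2$ and $1-y^2$ and covariance $-(1-x)(1-y)$. Such a pair exists because $(1-x)^2\le1-x^2$ and $(1-y)^2\le1-y^2$.

Both $T_1$ and $T_2$ have variance $1$. For $j=1,2$ and $b$ in the chain, $\operatorname{Cov}(T_j,T_b)=n_b/n_j=A_{jb}$. Finally,
$$\operatorname{Cov}(T_1,T_2)=xy-(1-x)(1-y)=x+y-1=A_{\{1\}\{2\}}.$$
Thus $A$ is a covariance matrix. ∎

**Proof of necessity (Proposition 3.3).** Suppose that $\mathcal P$ is neither monotone nor forked. We first find three distinct sets $\mathcal P_j$, none of which is contained in the intersection of the other two.

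Start with two non-nested sets. If some third distinct set is not contained in their intersection, use these three. Otherwise, since $\mathcal P$ is not forked, the intersection contains two of the sets that are not nested. Use these two and one member of the original pair.

Label the three sets $\mathcal P_1,\mathcal P_2,\mathcal P_3$, and consider the traces $r\cap\{1,2,3\}$ of the patterns $r\in\mathcal P$. Each of $1,2,3$ belongs to some trace other than $\{1,2,3\}$. Up to relabeling there are three cases.

1. At least two traces of size two occur. Select $\{1,3\}$ and $\{2,3\}$.
2. No trace of size two occurs. Then $\{1\}$, $\{2\}$ and $\{3\}$ all occur, and we select them.
3. The only trace of size two is $\{1,3\}$. Then $\{2\}$ occurs. Since $\mathcal P_1\ne\mathcal P_3$, so does $\{1\}$ or $\{3\}$, say $\{1\}$. Select $\{1,3\}$, $\{1\}$ and $\{2\}$.

For each selected trace, give weight $1$ to one pattern having that trace. Give weight $\eta>0$ to every other member of $\mathcal P$. As $\eta\to0$, the block of $A$ indexed by $\{1\},\{2\},\{3\}$ tends to a matrix $\bar A$ with unit diagonal. In each case $\bar A$ has a negative direction $z$:

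| Case | $(\bar A_{12},\bar A_{13},\bar A_{23})$ | $z^T$ | $z^T\bar Az$ |
|---|---|---|---|
| 1 | $(-1,\frac12,\frac12)$ | $(1,1,-1)$ | $-1$ |
| 2 | $(-1,-1,-1)$ | $(1,1,1)$ | $-3$ |
| 3 | $(-1,\frac12,-1)$ | $(2,2,1)$ | $-1$ |

Fix $\eta$ so small that the quadratic form remains negative. Put $v_j=n_jz_j$ for $j\le3$ and $v_j=0$ otherwise. By (A1), $\ell^TV'(0)\ell>0$ in some normal model with $\beta=0$. ∎

### Appendix D

**Proof of Proposition 3.4.** Let $R_j$ be independent Bernoulli$(q_j)$ variables and put $R_a=\prod_{j\in a}R_j$. Then $n_{a\cup b}=\operatorname{E}(R_aR_b)$, so
$$Q(c)=2\operatorname{E}(fg)-S^2,\qquad f=\sum_a\frac{c_aR_a}{n_a},\quad g=\sum_a\frac{c_aR_a}{n_a^2},\quad S=\sum_a\frac{c_a}{n_a}.$$
The variables $W_j=R_j/q_j-1$ are independent and centered, with variances $\lambda_j=1/q_j-1$. Define
$$s=\sum_ac_a,\qquad e_j=\sum_{k\ne j}\lambda_kc_{jk},\qquad h_j=c_j+\sum_{k\ne j}c_{jk}+\frac{e_j}2 .$$
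Substituting $R_j/q_j=1+W_j$ and $1/q_j=1+\lambda_j$ gives $S=s+\sum_j\lambda_jh_j$ and
$$f=s+\sum_j\Big(h_j-\frac{e_j}2\Big)W_j+\sum_{j<k}c_{jk}W_jW_k,$$
$$g=S+\sum_j\Big(h_j+\frac{e_j}2\Big)\frac{W_j}{q_j}+\sum_{j<k}\frac{c_{jk}}{q_jq_k}W_jW_k .$$
The variables $1$, $W_j$ and $W_jW_k$ are orthogonal, and $2sS-S^2=s^2-(S-s)^2$. Hence
$$Q(c)=s^2+\Big\{2\sum_j\frac{\lambda_j}{q_j}h_j^2-\Big(\sum_j\lambda_jh_j\Big)^2\Big\}+\sum_j\frac{\lambda_j}{2q_j}\Big\{2\sum_{k\ne j}\frac{\lambda_k}{q_k}c_{jk}^2-e_j^2\Big\}.\tag{4}$$

*Part 1.* Since $\sum_j\lambda_jq_j=\mu$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_j\lambda_jx_j\Big)^2\le\mu\sum_j\frac{\lambda_j}{q_j}x_j^2$$
for all real $x_j$. If $\mu\le2$, every expression in braces in (4) is therefore non-negative. Thus $A$ is positive semidefinite, and Proposition 3.1 applies.

*Part 2.* Here $\lambda_1=0$. Take $v_j=q_j$ for $j\ge2$ and $v_1=-\sum_{j\ge2}q_j$. With $c_j=v_j$ and $c_{jk}=0$, formula (4) gives $Q(c)=2\mu-\mu^2<0$. Now apply (A1) along the matrices in (A3).

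*Part 3.* Write $q_j=q$, $m=1-q$ and $\lambda=m/q$. For the vector $c$ in (A2), we have $s=0$, $e_j=-2(p-1)\lambda$ and $h_j=-(p-1)/q$. Formula (4) becomes
$$Q(c)=\frac{p(p-1)^2\lambda}{q^3}\Big(2-\mu+\frac{4m}{p-1}-2m^2\Big).$$
Since $4m/(p-1)-2m^2\le2/(p-1)^2$, this is negative under the stated condition. By (A2), the design is not safe. ∎

### Appendix E

**Proof of the upper bound (Proposition 3.5).** Let $\nu'\ge\nu$ be any enlarged design, with counts $n'_a$. The AC estimator is equivariant under rescaling of the variables, so we may assume that $\Sigma=\operatorname{Cov}(Z)$ is a correlation matrix.

Let $H$ be the symmetric matrix with
$$Z^THZ=(v^TX)(Y-X^T\beta)=\sum_aC_a .$$
Its last diagonal entry is zero. To every other position $(j,k)$ attach the set $a=\{j,k\}\setminus\{p+1\}$. The positions attached to $a$ contribute exactly $C_a$ to $Z^THZ$.

Take two copies of each pattern $r$: an old copy of weight $\nu_r$ and a new copy of weight $\nu'_r-\nu_r$. Discard copies of weight zero. On families of symmetric matrices indexed by the copies $\omega$, use the inner product
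$$\langle F,F'\rangle=\sum_\omega\operatorname{weight}(\omega)\operatorname{tr}(F_\omega F'_\omega).$$
Define two such families, each with last diagonal entry zero.

- $F$ has entries $H_{jk}\mathbf 1\{a\subseteq r\}/n_a$ on the old copies and vanishes on the new copies.
- $F'$ has entries $H_{jk}\mathbf 1\{a\subseteq r\}/n'_a$ on all copies.

Summing entry by entry gives
$$\langle F,F'\rangle=\sum_{j,k}\frac{H_{jk}^2}{n'_a}=\langle F',F'\rangle>0 .$$

The operator $(\mathcal TF)_\omega=\Sigma F_\omega\Sigma$ is self-adjoint and positive definite, with condition number at most $\gamma^2$. For normal $Z$ and symmetric $M$, we have $\operatorname{Var}(Z^TMZ)=2\operatorname{tr}(M\Sigma M\Sigma)$. Thus (1) gives
$$\ell^TV_\nu\ell=2\langle F,\mathcal TF\rangle,\qquad\ell^TV_{\nu'}\ell=2\langle F',\mathcal TF'\rangle .$$
Put $\Gamma=(\gamma+\gamma^{-1})^2/4$. Proposition 2.2 and the Cauchy–Schwarz inequality give
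$$\langle F',\mathcal TF'\rangle\langle F',\mathcal T^{-1}F'\rangle\le\Gamma\langle F',F'\rangle^2=\Gamma\langle F,F'\rangle^2\le\Gamma\langle F,\mathcal TF\rangle\langle F',\mathcal T^{-1}F'\rangle .$$
Canceling the common positive factor proves $\ell^TV_{\nu'}\ell\le\Gamma\,\ell^TV_\nu\ell$. ∎

**Proof of the lower bound (Proposition 3.5).** For $\gamma=1$, let $t\to0$. For $\gamma>1$, fix $\theta\in(0,1)$ with $(1+\theta)/(1-\theta)<\gamma$.

*Step 1: the design.* Let $d$ be a prime and $\mathbb F_d$ the field with $d$ elements. Let $\mathcal U$ contain one non-zero vector from each of the $d+1$ lines through the origin of $\mathbb F_d^2$. Take two groups of predictors, each indexed by $\mathcal U\times\mathbb F_d^2$.

For each $2\times2$ matrix $M$ over $\mathbb F_d$, define a pattern $r_M$. It observes the predictors $(x,Mx)$ of the first group and $(x,M^Tx)$ of the second, for all $x\in\mathcal U$. Give each $r_M$ weight $1$. For each pair of predictors that lies in no $r_M$, give weight $N$ to the pattern consisting of just that pair. The counts are as follows.

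- Two predictors of the same group in $r_M$ have $n_{jk}=1$. Indeed, a matrix is determined by its values on two independent vectors.
- Two predictors of different groups in $r_M$ have $n_{jk}=d$. Indeed, for non-zero $x$ and $x'$, the matrices $D$ with $Dx=0$ and $D^Tx'=0$ form a one-dimensional space.
- All other pairs have $n_{jk}=N$.
- Every $n_j$ is at least $N$, because predictors $(x,z)$ and $(x,z')$ of one group with $z\ne z'$ lie in no common $r_M$.

*Step 2: the covariance matrix.* Let $e_M$ and $f_M$ be the real indicator vectors of $r_M$ in the first and second groups. The inner product $e_M^Te_{M'}$ counts the $x\in\mathcal U$ with $(M-M')x=0$. It equals $d+1$, $1$ or $0$ according as $M-M'$ has rank $0$, $1$ or $2$.

Transposition preserves rank, so $f_M^Tf_{M'}=e_M^Te_{M'}$. Two families with equal Gram matrices differ by an orthogonal map. Hence there is an orthogonal matrix $O$ with $Oe_M=f_M$ for all $M$. Set
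$$\Sigma_x=\begin{pmatrix}I&\theta O^T\\ \theta O&I\end{pmatrix}.$$
This is a correlation matrix with eigenvalues $1\pm\theta$.

Let $\xi_M$ and $\zeta_M$ be the sums of the predictors of $r_M$ in the two groups, each divided by $\sqrt{d+1}$. They are standard normal, with correlation $\theta\,f_M^TOe_M/(d+1)=\theta$.

*Step 3: the coefficients.* Put $\alpha=-2\theta/(1+\theta^2)$. Since $0<|\alpha|<1$, there is a real $h$ with $\alpha(h+h^{-1})=2d$. Set $(v_j,\beta_j)=(1,\alpha)$ in the first group and $(v_j,\beta_j)=(h,\alpha/h)$ in the second, and let $\ell=\Sigma_xv$. Then $v_j\beta_k+v_k\beta_j$ equals $2\alpha$ within a group and $2d$ across groups.

As $\sigma\to\infty$, the correlation matrix of $Z$ tends to $\operatorname{diag}(\Sigma_x,1)$. Fix $\sigma$, depending on $d$ but not on $N$, so that its condition number is at most $\gamma$.

*Step 4: the variances.* Let $N\to\infty$ with $d$ and $t$ fixed. The patterns of weight $N$ contribute $O(1/N)$ to (1). On $r_M$, the terms $C_j/(n_j+t)$ vanish in the limit. The inner sum in (1) therefore tends in $L^2$ to $-(d+1)B_M(t)$, where
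$$B_M(t)=\frac{\alpha}{1+t}(\xi_M^2+\zeta_M^2-\Delta_M)+\frac{2d}{d+t}\,\xi_M\zeta_M,\qquad\Delta_M=\frac1{d+1}\sum_{j\in r_M}X_j^2 .$$
The complete pattern contributes a non-negative amount. Consequently,
$$\liminf_{N\to\infty}\frac{\ell^TV(t)\ell}{\ell^TV(0)\ell}\ge\frac{\sum_M\operatorname{Var}B_M(t)}{\sum_M\operatorname{Var}B_M(0)}.$$

The pattern $r_M$ has $2(d+1)$ predictors, and their covariance matrix has eigenvalues at most $2$. Hence $\operatorname{Var}\Delta_M\le16/(d+1)$. For standard normal $\xi,\zeta$ with correlation $\theta$,
$$\operatorname{Var}(\xi^2+\zeta^2)=\operatorname{Var}(2\xi\zeta)=4(1+\theta^2),\qquad\operatorname{Cov}(\xi^2+\zeta^2,2\xi\zeta)=8\theta .$$
Now take $t=\sqrt d$ and let $d\to\infty$ through the primes. Uniformly in $M$,
$$\operatorname{Var}B_M(t)\to4(1+\theta^2),$$
$$\operatorname{Var}B_M(0)\to4(1+\theta^2)(1+\alpha^2)+16\alpha\theta=\frac{4(1-\theta^2)^2}{1+\theta^2}.$$
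The supremum in Proposition 3.5 is therefore at least $\{(1+\theta^2)/(1-\theta^2)\}^2$. As $\theta$ increases to $(\gamma-1)/(\gamma+1)$, this tends to $(\gamma+\gamma^{-1})^2/4$. Only complete cases were added, so together with the upper bound this proves both assertions of the proposition. ∎
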